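# Exact worst-case rates of two-stage methods with a variable inner iteration for strongly monotone saddle point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Uzawa method for saddle point problems whose main operator is strongly monotone, with no symmetry or Lipschitz assumption. The inner iteration starts from the previous iterate and reduces the error, in the norm of strong monotonicity, by a factor $\delta\in(0,1)$. Let the normalized step satisfy $0<\tau<2(1-\delta)/(1+\delta)$. If the inner iteration has a fixed matrix, the multipliers are bounded and the squared residual is $O(1/n)$. If it may vary, both properties fail for every such $\delta$ and $\tau$. Over all dimensions, the worst squared multiplier error, residual and primal error then have the exact orders $n^{\theta}$, $n^{\theta-1}$ and $n^{\theta-1/2}$, with an explicit $\theta=\theta(\delta,\tau)\in(0,1)$. These orders are attained on linear problems with an unrestricted skew-symmetric part. In Hilbert spaces the primal iterates always converge if and only if $\tau\leqslant 2(1-\delta^2)/(1+3\delta/\sqrt2+\delta^2)$, which is strictly below the finite-dimensional threshold.

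## 1. Constrained saddle point problem and two-stage iterative method

Consider the problem

$$\mathcal Ax-B^T\lambda\ni f,\qquad Bx=g. \tag{1}$$

Here $x\in X$ and $\lambda\in\Lambda$, where $X$ and $\Lambda$ are real Hilbert spaces. The identity operator is denoted by $E$.

Assumptions:

$$\begin{gathered}\mathcal A\text{ is maximal monotone, }\ (a-a',x-x')\geqslant\|x-x'\|^2\ \text{ for } a\in\mathcal Ax,\ a'\in\mathcal Ax',\\ B:X\to\Lambda\text{ is linear, }\ \|B\|\leqslant1,\\ \text{problem (1) has a solution }(x^*,\lambda^*).\end{gathered}\tag{2}$$

The main example is a discrete variational inequality: $\mathcal A=A+\partial\psi$, where $A$ is continuous and strongly monotone, and $\psi$ is proper, convex and lower semicontinuous. A symmetric preconditioner for $\lambda$ is absorbed in the scalar product of $\Lambda$. For a general $\|B\|$ and a monotonicity constant $\sigma_0$, the step $\tau$ below is to be replaced by $\tau\|B\|^2/\sigma_0$.

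For every $\lambda$ the inner problem has a unique solution $x(\lambda)=\mathcal A^{-1}(f+B^T\lambda)$, and

$$(\lambda-\lambda',Bx(\lambda)-Bx(\lambda'))\geqslant\|x(\lambda)-x(\lambda')\|^2. \tag{3}$$

**Two-stage iterative method.** Fix $\delta\in(0,1)$ and $\tau>0$. A *run* is any sequence $(x^k,\lambda^k)$, $k\geqslant0$, such that

$$\|x^{k+1}-x(\lambda^k)\|\leqslant\delta\|x^k-x(\lambda^k)\|,\qquad \lambda^{k+1}=\lambda^k-\tau(Bx^{k+1}-g). \tag{4}$$

The inequality means that

$$x^{k+1}-x(\lambda^k)=T_k\,(x^k-x(\lambda^k)),\qquad \|T_k\|\leqslant\delta, \tag{5}$$

where the linear operator $T_k$ may depend on $k$ and on the iterates. We put $R^2=\|x^0-x^*\|^2+\|\lambda^0-\lambda^*\|^2$.

**Some known results.** Our starting point is [A. Lapin, *Easily implemented iterative solution methods for a class of variational inequalities*]; see also [Laitinen, Lapin and Lapin, 2015] and [Kashtanov and Lapin, 2015]. Theorem 1 there gives a convergence condition for (1) that requires neither symmetry nor a Lipschitz constant. Under that condition the quantity

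$$\|\lambda^k-\lambda^*\|^2+2\tau\rho(x^k-x^*),\qquad\rho\geqslant0, \tag{6}$$

does not increase. Theorem 3 there applies it to a two-stage method, with $\rho$ built from the matrix of the inner iteration. This matrix is treated as fixed. However, the subsequent remark mentions conjugate gradients, whose error matrix changes from one outer step to the next. We ask how much of the general theory survives when $T_k$ varies.

For linear symmetric problems, (4) is the nonlinear inexact Uzawa method of [Bramble, Pasciak and Vassilev, 1997]. It converges when $\delta<(2-\tau)/(2+\tau)$ [Bacuta, 2006]. Inexact methods for nonsymmetric or nonlinear problems are analysed in [Bramble, Pasciak and Vassilev, 2000], [Hu and Zou, 2006] and [Beranek, Smeets and Stevenson, 2025], using bounds on the skew part or Lipschitz constants.

Method (4) is also an inexact Krasnosel'skii–Mann iteration. For such iterations the squared residual is $O(1/n)$ under a weighted summability condition on the errors [Liang, Fadili and Peyré, 2016]. Rates under slower prescribed decay of the errors are given in [Bravo, Cominetti and Pavez-Signé, 2019]. In (4) no decay is prescribed. Lower bounds whose exponent depends on an error level appear in [Vasin and Gasnikov, 2026] for a different model, convex minimization with relative gradient errors.

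**The exponent.** Put

$$\kappa=\frac{1+\delta}{1-\delta},\qquad\tau_1=\frac2\kappa,\qquad a_0=\frac2\tau-1,\quad a_1=\frac2\tau-\kappa,\quad a_2=\frac2\tau-\frac1\kappa .$$

The linear condition quoted above is $\tau<\tau_1$. Under it $0<a_1<a_2$, and we define

$$u=\sqrt{a_1a_2},\qquad w=\sqrt{a_2}-\sqrt{a_1},\qquad \theta=\frac{w^2}{w^2+4u}=\left(\frac{\sqrt{2-\tau/\kappa}-\sqrt{2-\tau\kappa}}{\sqrt{2-\tau/\kappa}+\sqrt{2-\tau\kappa}}\right)^2 . \tag{7}$$

Thus $0<\theta<1$. Sections 2 and 3 give matching upper and lower estimates in terms of $\theta$. Section 4 derives the admissible steps. Section 5 treats a fixed inner matrix, and shows that merely alternating the number of inner iterations can cause a polynomial loss.

Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ and $\asymp$ are positive and depend only on $\delta$ and $\tau$.

## 2. Estimates for an arbitrary inner iteration

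Let $\tau<\tau_1$. For a run, denote

$$\mu_k=\lambda^k-\lambda^*,\quad y_k=x(\lambda^k)-x^*,\quad e_k=x^{k+1}-x(\lambda^k),\quad d_k=y_{k+1}-y_k,$$

$$h_k=a_0d_k+2e_k,\qquad s_k=\|d_k\|+\|e_k\|,\qquad Q=(E-B^TB)^{1/2}.$$

Then $x^{k+1}-x^*=y_k+e_k$. Relations (3) and (4) give

$$\begin{gathered}\mu_{k+1}=\mu_k-\tau B(y_k+e_k),\qquad \|e_{k+1}\|\leqslant\delta\|e_k-d_k\|,\\ (\mu_k,By_k)\geqslant\|y_k\|^2,\qquad -\tau(B(y_k+e_k),Bd_k)\geqslant\|d_k\|^2 .\end{gathered}\tag{8}$$

Also $\|y_0\|\leqslant R$ and $\|e_0\|\leqslant2R$.

For any vectors $d,e$ and $h=a_0d+2e$ we have

$$h-a_1d=\frac{2(e-\delta(e-d))}{1-\delta},\qquad h-a_2d=\frac{2(e+\delta(e-d))}{1+\delta}.$$

Taking the scalar product yields an identity that underlies both the upper and the lower estimates:

$$\frac4{1-\delta^2}\left(\|e\|^2-\delta^2\|e-d\|^2\right)=\|h-ud\|^2-w^2(d,h). \tag{9}$$

**Lemma 1** *Let $b_1=4/((1-\delta^2)w^2)$, $b_2=4/((1-\delta^2)(a_1+a_2))$ and*

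$$V_k=\|By_k\|^2+b_1\|e_k\|^2,\qquad U_k=\|By_k\|^2+b_2\|e_k\|^2 .$$

*Then*

$$V_k-V_{k+1}\geqslant w^{-2}\|B(h_k-ud_k)\|^2+\|Qd_k\|^2,\qquad U_k-U_{k+1}\geqslant cs_k^2 .$$

*Proof.* For $b>0$ define

$$q_b(d,e)=(d,h)+b\left(\|e\|^2-\delta^2\|e-d\|^2\right),\qquad \tilde q_b(d,e)=\tfrac2\tau\|d\|^2+b\left(\|e\|^2-\delta^2\|e-d\|^2\right).$$

By (8), the decrease of $\|By_k\|^2+b\|e_k\|^2$ in one step is at least

$$\tfrac2\tau\|d_k\|^2-\|Bd_k\|^2+2(Bd_k,Be_k)+b\left(\|e_k\|^2-\delta^2\|e_k-d_k\|^2\right)=q_b(Bd_k,Be_k)+\tilde q_b(Qd_k,Qe_k).$$

By (9),

$$q_{b_1}=\frac{\|h-ud\|^2}{w^2},\qquad q_{b_2}=\frac{\|h\|^2+u^2\|d\|^2}{a_1+a_2}.$$

In particular, $q_{b_2}$ is positive definite.

Let $\zeta=\delta^2/(1-\delta^2)$. Then $\|e\|^2-\delta^2\|e-d\|^2=(1-\delta^2)\|e+\zeta d\|^2-\zeta\|d\|^2$. For $b=b_1,b_2$, the scalar inequality $q_b(1,-\zeta)\geqslant0$ reads $2/\tau-b\zeta\geqslant1+2\zeta$. Hence

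$$\tilde q_b(d,e)\geqslant\|d\|^2+b(1-\delta^2)\|e+\zeta d\|^2 .$$

Both assertions follow. ∎

**Theorem 1** *Let (2) hold and $0<\tau<\tau_1$. Then for every run and every $n\geqslant1$*

$$\|\lambda^n-\lambda^*\|^2\leqslant CR^2n^{\theta},\qquad \|Bx^n-g\|^2\leqslant CR^2n^{\theta-1},\qquad \|x^n-x^*\|^2\leqslant CR^2n^{\theta-1/2}. \tag{10}$$

*Moreover, $\|x^n-x^*\|^2=o(n^{\theta-1/2})$ for each individual run.*

*Proof.* By (8) and $\|y_k\|^2=\|By_k\|^2+\|Qy_k\|^2$,

$$\|\mu_{k+1}\|^2-\|\mu_k\|^2\leqslant-\tau^2a_0V_k-2\tau\|Qy_k\|^2-2\tau(\mu_k,Be_k)+Cs_k\sqrt{V_k},$$

$$(\mu_{k+1},By_{k+1})-(\mu_k,By_k)=(\mu_k,Bd_k)-\tau V_k+O(s_k\sqrt{V_k}).$$

The remainders collect the terms $(By_k,Be_k)$, $(By_k,Bd_k)$, $(Be_k,Bd_k)$, $\|Be_k\|^2$ and $\|e_k\|^2$. Therefore $G_k=\|\mu_k\|^2+\tau(u-a_0)(\mu_k,By_k)$ satisfies

$$G_{k+1}-G_k\leqslant-\tau^2uV_k-2\tau\|Qy_k\|^2-\tau(\mu_k,B(h_k-ud_k))+Cs_k\sqrt{V_k}. \tag{11}$$

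Write $t=k+k_0$, where $k_0\geqslant1$ will be chosen below. Put $\alpha=\tau^2(u+w^2/4)$, so that $\alpha-\tau^2u=\tau^2w^2/4=\theta\alpha$. Define

$$\Phi_k=G_k+\alpha tV_k+\sqrt t\,U_k,\qquad \Psi_k=\|\mu_k\|^2+\alpha tV_k .$$

By Lemma 1, the increment of $\alpha tV_k+\sqrt t\,U_k$ is at most

$$\alpha V_k-\frac{\alpha t}{w^2}\|B(h_k-ud_k)\|^2-\alpha t\|Qd_k\|^2+\frac{U_k}{\sqrt t}-c\sqrt t\,s_k^2 .$$

Add this to (11), and use $U_k\leqslant V_k$ together with

$$\tau\|\mu_k\|Z-\frac{\alpha t}{w^2}Z^2\leqslant\frac\theta t\|\mu_k\|^2\quad(Z\in\mathbb R),\qquad Cs_k\sqrt{V_k}-c\sqrt t\,s_k^2\leqslant\frac{C'V_k}{\sqrt t}.$$

The result is

$$\Phi_{k+1}-\Phi_k+2\tau\|Qy_k\|^2+\alpha t\|Qd_k\|^2\leqslant\left(\frac\theta t+Ct^{-3/2}\right)\Psi_k. \tag{12}$$

We have $|\Phi_k-\Psi_k|\leqslant Ct^{-1/2}\Psi_k$, with $C$ independent of $k_0$. Fix $k_0$ so large that $\Psi_k/2\leqslant\Phi_k\leqslant2\Psi_k$. Then $\Psi_k\leqslant(1+Ct^{-1/2})\Phi_k$, so (12) also holds with $\Phi_k$ on the right and a larger $C$.

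The partial products of the factors $1+\theta/t+Ct^{-3/2}$ have order $t^\theta$. Divide by these products, sum over $k$, and use $\Phi_0\leqslant CR^2$. This gives

$$\Psi_k\leqslant CR^2t^\theta,\qquad \sum_{k\geqslant0}t^{-\theta}\left(\|Qy_k\|^2+t\|Qd_k\|^2\right)\leqslant CR^2. \tag{13}$$

Since $\|B(y_k+e_k)\|^2\leqslant CV_k$, $\|e_k\|^2\leqslant CV_k$ and $\|y_k\|^2\leqslant\|\mu_k\|\sqrt{V_k}$, estimates (10) follow.

For the last assertion let $J=\{n,\dots,n+\lfloor\sqrt n\rfloor\}$. Then

$$\|Qy_n\|^2\leqslant2\min_{k\in J}\|Qy_k\|^2+2\sqrt n\sum_{k\in J}\|Qd_k\|^2\leqslant\frac2{\sqrt n}\sum_{k\in J}\left(\|Qy_k\|^2+t\|Qd_k\|^2\right).$$

This is $o(n^{\theta-1/2})$ because the series in (13) converges. The remaining terms $\|By_n\|^2$ and $\|e_n\|^2$ are at most $CR^2n^{\theta-1}$. ∎

## 3. Linear problems on which the estimates are attained

Let $\tau<\tau_1$. Let $H$ be the complex space $L_2((0,\infty);\omega^{2\theta-1}d\omega)$, with the real part of the usual scalar product. Let $S$ be the skew-adjoint operator of multiplication by $i/\omega$, and put

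$$F=(E+S)^{-1}=\frac{\omega}{\omega+i},\qquad M=1-\tau F .$$

For all $\omega>0$,

$$\operatorname{Re}F=|F|^2,\qquad |F|\leqslant\min(1,\omega),\qquad |F+i\omega|\leqslant\omega^2,\qquad |F+i\omega-\omega^2|\leqslant\omega^3 .$$

Slow rotations such as $M$ are the standard worst cases for exact proximal and splitting methods [Davis and Yin, 2016], [Gu and Yang, 2020]. Here the rapidly rotating components create an admissible inner error, and that error is used to enlarge the slowly rotating ones.

**Growth of the multipliers**

**Lemma 2** *Let $X=\Lambda=H$, $\mathcal A=E+S$, $B=E$ and $f=g=0$. There is a run with $R\leqslant C$ such that $\|\lambda^k\|^2\asymp k^\theta$ and $\|Bx^k\|^2\asymp k^{\theta-1}$ for large $k$. It satisfies the inequality in (4) with the margin*

$$\delta\|x^k-x(\lambda^k)\|-\|x^{k+1}-x(\lambda^k)\|\geqslant c(k+1)^{\theta/2-5/4},\qquad k\geqslant0. \tag{14}$$

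*Proof.* The solution is $(0,0)$. Again write $t=k+k_0$, with a new $k_0$. Put

$$\beta=\frac{\tau^2u}2,\qquad I(t)=t^\theta\exp(4t^{-1/4}),\qquad \theta_t=\frac{tI'(t)}{I(t)}=\theta-t^{-1/4},$$

and define

$$\lambda^k=\mu_k=I(t)\exp\left(t(i\tau\omega-\beta\omega^2)\right),\qquad x^{k+1}=(\mu_k-\mu_{k+1})/\tau. \tag{15}$$

The multiplier update in (4) holds, and

$$y_k=F\mu_k,\qquad e_k=(M\mu_k-\mu_{k+1})/\tau,\qquad d_k=F(\mu_{k+1}-\mu_k).$$

Let $\xi=2\beta t\omega^2$. With respect to the probability measure $\|\mu_k\|^{-2}|\mu_k|^2\omega^{2\theta-1}d\omega$, the variable $\xi$ has density $\xi^{\theta-1}e^{-\xi}/\Gamma(\theta)$. Writing $\langle\cdot\rangle$ for the mean, we have $\langle\xi\rangle=\theta$ and $\langle\xi^2\rangle=\theta(\theta+1)$. Moreover,

$$\|\mu_k\|^2=\tfrac12\Gamma(\theta)I(t)^2(2\beta t)^{-\theta}\asymp t^\theta,\qquad \|F\mu_k\|^2\asymp t^{\theta-1}. \tag{16}$$

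Let $\varepsilon=\omega^3+t^{-3/2}$ and note that $\omega/t\leqslant\varepsilon$. Uniformly in $\omega>0$ and $t\geqslant1$,

$$\frac{\mu_{k+1}}{\mu_k}=1+i\tau\omega-\Big(\beta+\frac{\tau^2}2\Big)\omega^2+\frac{\theta_t}t+O(\varepsilon),\qquad \frac{\mu_{k+1}}{\mu_k}=1+i\tau\omega+O(\omega^2+t^{-1}).$$

Using the first expansion for $e_k$ and the second for $d_k$, we obtain

$$\frac{e_k}{\mu_k}=\frac1{\tau t}\Big(\frac{u-a_0}{2u}\,\xi-\theta_t\Big)+O(\varepsilon),\qquad \frac{d_k}{\mu_k}=\frac{\xi}{u\tau t}+O(\varepsilon),\qquad \frac{h_k}{\mu_k}=\frac{\xi-2\theta_t}{\tau t}+O(\varepsilon).$$

Here $\|\varepsilon\mu_k\|\leqslant Ct^{-3/2}\|\mu_k\|$. In particular, $s_k\leqslant Ct^{\theta/2-1}$. Since $w^2/u=4\theta/(1-\theta)$,

$$\begin{aligned}\|h_k-ud_k\|^2-w^2(d_k,h_k)&=\frac{\|\mu_k\|^2}{\tau^2t^2}\left[4\theta_t^2-\frac{4\theta}{1-\theta}\big(\theta(\theta+1)-2\theta\theta_t\big)+O(t^{-1/2})\right]\\ &=\frac{\|\mu_k\|^2}{\tau^2t^2}\left[-\frac{8\theta}{1-\theta}\,t^{-1/4}+O(t^{-1/2})\right].\end{aligned}$$

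By (9), $\delta^2\|e_k-d_k\|^2-\|e_k\|^2\geqslant ct^{\theta-9/4}$ for large $t$.

On the other hand,

$$\|e_k\|^2=\frac{\|\mu_k\|^2}{\tau^2t^2}\left[\Big\langle\Big(\frac{u-a_0}{2u}\,\xi-\theta_t\Big)^2\Big\rangle+O(t^{-1/2})\right].$$

When $t$ increases by one, the mean changes by $O(1/t)$ and the factor in front is multiplied by $1+O(1/t)$. Thus $\|e_{k+1}\|^2-\|e_k\|^2=O(t^{\theta-5/2})$.

We can therefore fix $k_0$ so that $\delta^2\|e_k-d_k\|^2-\|e_{k+1}\|^2\geqslant ct^{\theta-9/4}$ for all $k\geqslant0$. Dividing by $\delta\|e_k-d_k\|+\|e_{k+1}\|\leqslant Ct^{\theta/2-1}$ gives (14) at step $k+1$. To obtain it at step $0$, take for $x^0$ a sufficiently large multiple of $\mu_0$.

The two asymptotic relations follow from (16), $x^{k+1}=F\mu_k+e_k$ and the bound for $s_k$. ∎

**Transfer of the growth to the primal variable**

We add one scalar unknown which $B$ does not see. It interacts appreciably with the run (15) only near a prescribed step $N$.

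**Lemma 3** *For every sufficiently large $N$ there is a problem with $X=H\times\mathbb R$, $\Lambda=H$, $BB^T=E$, $f=g=0$ and a skew-adjoint $\mathcal A-E$, which has a run with $R\leqslant C$ and $\|x^{N+1}\|^2\geqslant cN^{\theta-1/2}$.*

*Proof.* In this proof $\mu_k$ always denotes the function (15). Fix $\chi\in C_0^\infty(1,2)$ with $\chi\geqslant0$ and $\int\chi(\eta)^2\eta^{2\theta-1}d\eta=1$. Put

$$v(\omega)=N^{\theta/2}\chi(\sqrt N\omega)\,e^{i\tau(N+k_0)\omega},\qquad \gamma=\gamma_0N^{-1/4},\qquad l=\lfloor N/2\rfloor .$$

Then $\|v\|=1$. The number $\gamma_0\in(0,1]$ is chosen at the end, and until then no constant depends on it. Define

$$B(p,z)=p,\qquad \mathcal A(p,z)=\big(p+Sp-\gamma zSv,\ \ z+\gamma(Sv,p)\big).$$

Let $L(\lambda)=(v,(1-F)\lambda)$. Solving $\mathcal A(p,z)=(\lambda,0)$ with the help of $FS=1-F$ and $(v,Sv)=0$ gives

$$x(\lambda)=\big(F\lambda+\gamma z(\lambda)(1-F)v,\ z(\lambda)\big),\qquad z(\lambda)=\frac{\gamma L(\lambda)}{1+\gamma^2L(v)}. \tag{17}$$

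Here $0\leqslant L(v)\leqslant1$ and $|1-F|\leqslant1$.

*Steps before $l$.* Substitute $\omega=\eta/\sqrt N$. With $F$ evaluated at this point,

$$L(\mu_k)=N^{-\theta/2}I(t)\operatorname{Re}\int\chi(\eta)\,\eta^{2\theta-1}(1-F)\,e^{-\beta t\eta^2/N}\,e^{-i\tau(N-k)\eta/\sqrt N}d\eta .$$

For $k\leqslant l$, the derivatives up to order four of the factor preceding the last exponential are bounded uniformly in $k$ and $N$. Four integrations by parts give $|L(\mu_k)|\leqslant CN^{\theta/2-2}$.

Thus $x(\mu_k)$ differs from $(F\mu_k,0)$ by $O(N^{\theta/2-2})$, whereas the margin in (14) is at least $cN^{\theta/2-5/4}$. For large $N$, the iterates of Lemma 2 with $k\leqslant l$, completed by a zero scalar component, therefore satisfy (4) for the new problem.

*Steps from $l$ on.* We continue with exact inner solutions, which (4) permits. With $z_k=z(\lambda^k)$,

$$\lambda^{k+1}=M\lambda^k-\tau\gamma z_k(1-F)v,\qquad k\geqslant l.$$

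By (3) and $\tau<2$, we have $\|\lambda^{k+1}\|^2\leqslant\|\lambda^k\|^2-2\tau z_k^2$. Hence $\sum_{k\geqslant l}z_k^2\leqslant CN^\theta$. Furthermore,

$$L(\lambda^N)=L(M^{N-l}\mu_l)-\tau\gamma\sum_{k=l}^{N-1}z_kK_{N-1-k},\qquad K_j=L(M^j(1-F)v). \tag{18}$$

Near $\omega=0$ write $\log M=i\tau\omega+\omega^2m(\omega)$. The function $m$ is smooth, and $m(0)=\tau^2/2-\tau$ is real. Then

$$K_j=\operatorname{Re}\int\chi(\eta)^2\eta^{2\theta-1}(1-F)^2\exp\Big(\frac jN\,\eta^2m(\eta/\sqrt N)\Big)e^{i\tau j\eta/\sqrt N}d\eta .$$

A direct bound and one integration by parts give $|K_j|\leqslant C/(1+j/\sqrt N)$ for $0\leqslant j\leqslant N$. So $\sum_{j\leqslant N}K_j^2\leqslant C\sqrt N$. By the Cauchy–Schwarz inequality, the second term of $L(\lambda^N)$ in (18) is at most $C\gamma_0N^{\theta/2}$ in absolute value.

In the first term the linear phases cancel:

$$L(M^{N-l}\mu_l)=N^{-\theta/2}I(l+k_0)\operatorname{Re}\int\chi(\eta)\,\eta^{2\theta-1}(1-F)\exp\Big(\frac{\eta^2}N\big[(N-l)m(\eta/\sqrt N)-\beta(l+k_0)\big]\Big)d\eta .$$

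As $N\to\infty$, the integral tends to $\int\chi(\eta)\eta^{2\theta-1}e^{(m(0)-\beta)\eta^2/2}d\eta>0$. So this term is at least $cN^{\theta/2}$.

For a sufficiently small fixed $\gamma_0$ we get $L(\lambda^N)\geqslant cN^{\theta/2}/2$. By (17), $\|x^{N+1}\|^2\geqslant z_N^2\geqslant c'N^{\theta-1/2}$. ∎

**Finite-dimensional problems**

**Theorem 2** *Let $0<\delta<1$ and $0<\tau<\tau_1$. There are $c>0$ and $n_0$ with the following property. For every $n\geqslant n_0$ and each of the inequalities*

$$\|\lambda^n-\lambda^*\|^2\geqslant cn^{\theta},\qquad \|Bx^n-g\|^2\geqslant cn^{\theta-1},\qquad \|x^n-x^*\|^2\geqslant cn^{\theta-1/2},$$

*there is a finite-dimensional problem with $\mathcal A=E+S_n$, $S_n^T=-S_n$, $BB^T=E$, $f=g=0$, and a run with $R=1$ that satisfies this inequality. Thus all three orders in (10) are exact.*

*Proof.* We use Richter's theorem: given finitely many real functions integrable with respect to a positive measure, there is a finitely atomic positive measure with the same integrals [Schmüdgen, 2017, Theorem 1.24].

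Take the run of Lemma 2 for the first two inequalities, and that of Lemma 3 with $N=n-1$ for the third. Its first $n$ steps involve finitely many continuous functions of $\omega$. These are $\lambda^k$, the $H$-components of $x^k$ and $x(\lambda^k)$, and, in Lemma 3, $v$ and $Sv$. Replace $\omega^{2\theta-1}d\omega$ by a finitely atomic measure on $(0,\infty)$ that preserves all their scalar products.

Each relation in (4), and in the equations defining $x(\lambda^k)$, either holds pointwise in $\omega$ or involves only these scalar products. We therefore obtain $n$ steps of a run, with the same norms, for a finite-dimensional problem of the stated form. Its only solution is $(0,0)$. Continue the run by exact inner solutions and rescale it to $R=1$. ∎

**Remark 1** However small $\delta$ and $\tau$ are, no functional (6) with $0\leqslant\rho(x)\leqslant C\|x\|^2$ and $C$ independent of the problem can be non-increasing along all runs of (4). Such a functional would bound the multipliers uniformly, contrary to Theorem 2.

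## 4. Admissible values of the iterative parameter

Put

$$\tau_2=\frac{2(1-\delta^2)}{1+\frac3{\sqrt2}\,\delta+\delta^2}\ <\ \frac{2(1-\delta^2)}{1+2\delta+\delta^2}=\tau_1 .$$

**Theorem 3** *Fix $\delta\in(0,1)$ and $\tau>0$, and consider problems satisfying (2).*

*1) We have $x^n\to x^*$ for all runs of all finite-dimensional problems with a surjective $B$ and $\operatorname{int}\operatorname{dom}\mathcal A\cap\{Bx=g\}\neq\emptyset$ if and only if $\tau<\tau_1$.*

*2) We have $x^n\to x^*$ uniformly over all finite-dimensional problems and all runs with $R=1$ if and only if $\tau<\tau_2$.*

*3) We have $x^n\to x^*$ for all runs of all problems in Hilbert spaces if and only if $\tau\leqslant\tau_2$. For $\tau_2<\tau<\tau_1$ there is a linear problem and a run in which $Bx^n-g\to0$ but $x^n$ is unbounded.*

*Proof.* First let $\tau\geqslant\tau_1$. Take $X=\Lambda=\mathbb R$, $\mathcal A=B=1$, $f=g=0$ and $T_k=-\delta$. The iteration matrix for $(x^k,\lambda^k)$ is

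$$\begin{pmatrix}-\delta&1+\delta\\ \tau\delta&1-\tau(1+\delta)\end{pmatrix}.$$

Its characteristic polynomial takes the value $2(1-\delta)-\tau(1+\delta)\leqslant0$ at $-1$. So it has a real eigenvalue at most $-1$, and the eigenvector has $x\neq0$. Convergence fails in all three senses.

From now on $\tau<\tau_1$.

1) Let $\iota_j$ be an orthonormal basis of $\Lambda$. For a small $\epsilon>0$ there are points $x_j^\pm\in\operatorname{dom}\mathcal A$ with $Bx_j^\pm=g\pm\epsilon\iota_j$. Choose $f_j^\pm\in\mathcal Ax_j^\pm$. Strong monotonicity, applied to $x(\lambda^k)$ and $x_j^\pm$, gives

$$(\lambda^k,By_k\mp\epsilon\iota_j)\geqslant-\tfrac14\|f-f_j^\pm\|^2 .$$

Thus $\epsilon\max_j|(\lambda^k,\iota_j)|\leqslant\mathrm{const}+\|\lambda^k\|\,\|By_k\|$. By (13), $By_k\to0$ and $e_k\to0$. Hence $\lambda^k$ is bounded, and $\|y_k\|^2\leqslant\|\mu_k\|\,\|By_k\|\to0$.

2) The inequality $\theta\leqslant1/2$ means $a_1+a_2\leqslant6\sqrt{a_1a_2}$, that is, $2\sqrt2\,(a_1+a_2)\geqslant3(a_2-a_1)$. Since

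$$a_1+a_2=\frac4\tau-\frac{2(1+\delta^2)}{1-\delta^2},\qquad a_2-a_1=\frac{4\delta}{1-\delta^2},$$

it is equivalent to $\tau\leqslant\tau_2$, and equality corresponds to equality. Now apply Theorems 1 and 2.

3) For $\tau\leqslant\tau_2$ use the last assertion of Theorem 1. For $\tau>\tau_2$ choose $n_j\geqslant n_0$ with $n_j^{\theta-1/2}\geqslant8^j$. Take the problem and the run given by Theorem 2 for the third inequality at $n=n_j$, and rescale the run to $R=2^{-j}$.

The orthogonal sum of these problems satisfies (2). By (10), the sum of the runs has finite norm at each step. It satisfies (4), as one sees by adding the squared inequalities. Finally, $\|x^{n_j}\|^2\geqslant c2^j$, while $Bx^n\to0$ by Theorem 1. ∎

**Remark 2** The threshold in 1) is the one known for linear symmetric problems, and is included for comparison. For $\tau=1$ it is the classical bound $\delta<1/3$. The condition in 3) then becomes $\delta\leqslant(\sqrt{33}-3)/(6\sqrt2)=0.3234\ldots$ For $\tau=1$ and $\delta=0.1,\ 0.25,\ 0.33$, formula (7) gives $\theta\approx0.011,\ 0.118,\ 0.670$.

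## 5. Inner iteration with a fixed matrix

**Constant number of inner iterations**

The next theorem shows that the loss comes from the variation of $T_k$. Its proof uses the operator $(E-T)^{-1}T$ from Lapin's analysis. It also uses the standard argument for monotone summable sequences [Davis and Yin, 2016].

**Theorem 4** *Let (2) hold and $0<\tau<\tau_1$. Suppose that (5) holds with one linear operator $T_k=T$ for all $k$. Then estimates (10) hold with $\theta$ replaced by $0$.*

*Proof.* Let $W=(E-T)^{-1}T$, so that $1+2\|W\|\leqslant\kappa$. From $e_k=T(x^k-x^{k+1}+e_k)$ we get $e_k=W(x^k-x^{k+1})$. Hence $\nu_k=\mu_k-\tau BW(x^k-x^*)$ satisfies $\nu_{k+1}=\nu_k-\tau By_k$.

For $k\geqslant1$ we have $x^k-x^*=y_k+e_{k-1}-d_{k-1}$. By (8),

$$\begin{aligned}\|\nu_{k+1}\|^2-\|\nu_k\|^2&=-2\tau(\mu_k,By_k)+2\tau^2(BW(x^k-x^*),By_k)+\tau^2\|By_k\|^2\\ &\leqslant-\tau^2a_1\|y_k\|^2+Cs_{k-1}\|y_k\|\ \leqslant\ -c\|y_k\|^2+Cs_{k-1}^2 .\end{aligned}$$

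Lemma 1 gives $\sum s_k^2\leqslant CR^2$, and $\|\nu_1\|\leqslant CR$. So $\sup\|\nu_k\|^2$ and $\sum\|y_k\|^2$ are at most $CR^2$. The same then holds for $\sup\|\mu_k\|^2$ and $\sum U_k$.

Since $U_k$ does not increase, $U_k\leqslant CR^2/(k+1)$. It remains to use $\|y_k\|^2\leqslant\|\mu_k\|\sqrt{U_k}$. ∎

**Alternating number of inner iterations**

Making $m_k$ inner iterations with the matrix $T$ means $T_k=T^{m_k}$. In the following example every constant $m_k=m\geqslant1$ is covered by Theorem 4, and $m_k=2$ gives the exact Uzawa method. Yet alternating between $2$ and $1$ makes the multipliers diverge.

**Theorem 5** *Let $0<\delta<1$ and $0<\tau<\tau_1$. There are $\sigma>0$, a problem in Hilbert spaces satisfying (2), and a linear operator $T$ with $\|T\|=\delta$ and $T^2=0$, with the following property. If $m_k=2$ for even $k$ and $m_k=1$ for odd $k$, then for some initial guess and all large $n$*

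$$\|\lambda^n-\lambda^*\|^2\asymp n^\sigma,\qquad\|Bx^n-g\|^2\asymp n^{\sigma-1}.$$

*Proof.* Let $0<\sigma\leqslant1/16$. In this proof $H=L_2((0,1);\omega^{2\sigma-1}d\omega)$, again complex and regarded as a real space, and

$$S=\frac i\omega,\qquad F=(2E+S)^{-1}=\frac\omega{2\omega+i},\qquad M=1-\tau F,\qquad\beta=\tau(4-\tau).$$

Then $|F|^2=\omega^2/(1+4\omega^2)$ and $|M|^2=1-\beta|F|^2$.

*The problem.* Take $X=H^3$, $\Lambda=H$, $f=g=0$ and

$$\mathcal Ax=\big((2E+S)x_1,\ (2E+S)x_2,\ 2x_3-2\varphi(x_1)\big),\qquad Bx=\frac{x_1+x_2}{\sqrt2},\qquad Tx=(0,\delta x_3,0).$$

The map $\varphi:H\to H$ will be 1-Lipschitz with $\varphi(0)=0$. Then $\mathcal A$ is strongly monotone with constant $1$ and surjective, hence maximal monotone. The pair $(0,0)$ solves (1), and $x(\lambda)=(P,P,\varphi(P))$ with $P=F\lambda/\sqrt2$.

*The run.* Write $t=k+k_0$ with an integer $k_0$. Put $\epsilon_k=0$ for even $k$ and $\epsilon_k=2\sigma/t$ for odd $k$. Regarding $M^t$ as an element of $H$, define

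$$\mu_k=\prod_{j<k}(1+\epsilon_j)\,M^{t},\qquad P_k=\frac{F\mu_k}{\sqrt2},\qquad\varphi_k=\frac{\sqrt2\,\epsilon_k}{\tau\delta}M\mu_k .$$

Suppose that $\varphi(P_k)=\varphi_k$ for all $k$, and start from $\lambda^0=\mu_0$, $x^0=0$. Then $\lambda^k=\mu_k$ by induction. Indeed, an even step is exact, and gives $\lambda^{k+1}=M\mu_k$ and $x_3^{k+1}=0$. An odd step has the error $(0,-\delta\varphi_k,0)$, and gives

$$\lambda^{k+1}=M\mu_k+\tau\delta\varphi_k/\sqrt2=(1+\epsilon_k)M\mu_k .$$

The substitution $\omega=\eta/\sqrt t$ and dominated convergence show that

$$\|F^jM^t\|^2=\big(\tfrac12+o(1)\big)\Gamma(\sigma+j)(\beta t)^{-\sigma-j},\qquad j=0,1,2,\quad t\to\infty. \tag{19}$$

The product in $\mu_k$ has order $t^\sigma$, and $Bx^{k+1}=F\mu_k-\epsilon_kM\mu_k/\tau$. This yields the two asserted relations. It remains to construct $\varphi$.

*Separation of the points $P_k$.* We claim that if $k_0$ is large enough, depending on $\sigma$ and $\tau$, then

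$$\|F\mu_j-F\mu_k\|\geqslant c_1t^{-1/2}\|F\mu_k\|\qquad\text{for all } j>k, \tag{20}$$

where $c_1>0$ depends only on $\tau$.

By (19), for large $t$,

$$\frac{\|MF\mu_k\|^2}{\|F\mu_k\|^2}=1-\beta\,\frac{\|F^2\mu_k\|^2}{\|F\mu_k\|^2}\leqslant1-\frac1t .$$

As $\epsilon_k\leqslant1/(8t)$, it follows that $\|F\mu_{k+1}\|\leqslant(1-1/(4t))\|F\mu_k\|$. If $j-k\geqslant\sqrt t$, then $\|F\mu_j\|\leqslant e^{-1/(8\sqrt t)}\|F\mu_k\|$, which implies (20).

Now let $1\leqslant j-k<\sqrt t$, and consider the interval $\frac14\leqslant\omega\sqrt t\leqslant\frac12$. There $\arg M=\tau\omega(1+o(1))$, so $(j-k)\arg M$ lies between $\tau/(5\sqrt t)$ and $\pi/2$. Since $\mu_j$ is a positive multiple of $M^{j-k}\mu_k$, on this interval

$$|\mu_j-\mu_k|\geqslant|\mu_k|\sin\frac\tau{5\sqrt t}.$$

The share of $\|F\mu_k\|^2$ carried by the interval tends to

$$\frac{2\beta^{\sigma+1}}{\Gamma(\sigma+1)}\int_{1/4}^{1/2}\eta^{2\sigma+1}e^{-\beta\eta^2}d\eta,$$

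which has a positive lower bound independent of $\sigma$. This proves (20).

*Construction of $\varphi$.* For large $k_0$, (19) also gives $\|F\mu_k\|^2\geqslant\sigma\|\mu_k\|^2/(2\beta t)$. The sequence $\|\mu_k\|/t$ does not increase. Therefore, for $j>k$,

$$\|P_j-P_k\|\geqslant c_2\sqrt\sigma\,\frac{\|\mu_k\|}t,\qquad\|\varphi_j-\varphi_k\|\leqslant\frac{4\sqrt2\,\sigma}{\tau\delta}\,\frac{\|\mu_k\|}t,$$

where $c_2>0$ depends only on $\tau$.

Choose first $\sigma$ with $4\sqrt{2\sigma}\leqslant c_2\tau\delta$, and then $k_0$. The map $P_k\mapsto\varphi_k$ is then 1-Lipschitz. By Kirszbraun's theorem it extends to a 1-Lipschitz map $\varphi:H\to H$. Since $P_k\to0$ and $\varphi_k\to0$, we have $\varphi(0)=0$. ∎

**Remark 3** The lower bounds concern the general problem (1), for which Lapin's convergence theorem is stated. They use that the skew part of $\mathcal A$ is unrestricted: no bound on $\|S_n\|$ is imposed in Theorem 2, and the examples in Hilbert spaces allow unbounded operators. They do not assert a slowdown for the particular two-stage scheme in Lapin's paper, whose inner matrix $L^TL$ is symmetric positive definite, or for conjugate gradients themselves. The exponent $\sigma$ in Theorem 5 is not claimed to be optimal.
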